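# Gated Reparametrizations Let Gradient Flow Nearly Attain the Optimistic Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimistic sample size $R(f^*)$ of Zhang et al. estimates how many samples a nonlinear model needs when initialized next to its target $f^*$. We ask how closely gradient flow from a random initialization can approach this number on noise-free data. We allow the model to be replaced by an *optimistically equivalent* one, which has the same functions and the same optimistic sample sizes.

For sparse linear targets we construct an explicit polynomial model equivalent to the deep diagonal models. With constant layer-wise learning rates, its gradient flow recovers each $k$-sparse target to any accuracy from almost every set of $k+2$ inputs. Its size is polynomial in the dimension $d$ for bounded $k$, and exponential in general. For $k<d$, no method can do this with $k$ samples. The diagonal models themselves need order $k\log(d/k)$ Gaussian samples under all data-independent initializations and constant learning rates.

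We also show that $R(f^*)+1$ generic samples suffice with high probability for analytic models with a finite-dimensional linear function space, including matrix factorization, and for sufficiently wide tanh networks. In this result the equivalent model depends on the task distribution and the accuracy, and training stops at a loss tolerance.

## 1 Introduction

Nonlinear models often learn a target from far fewer samples than they have parameters. Zhang et al. [1] proposed to measure this ability in the most favorable scenario, in which training starts next to a well-chosen representation of the target. The resulting optimistic sample size can be computed for many models, and tuned experiments often come close to it. They therefore hypothesized that many nonlinear models achieve near-optimistic performance. They also expected models with equal optimistic sample sizes to perform similarly. Subsequent guarantees concern linearized fitting [2] or training started near the target [3]. Experiments on single-neuron targets show a delicate dependence on the initialization [4].

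Ref. [1] likens its estimate to a conservation law in chemistry, which tells us which reactions are possible. Our question is whether a catalyst exists. We keep the functions that a model expresses, and the optimistic sample size of each, and change only the path that training takes.

Sparse regression gives a sharp test. A deep diagonal model has optimistic sample size $k$ on $k$-sparse targets. Its gradient flow from small initialization, however, behaves like $\ell_1$ minimization, which uses order $k\log(d/k)$ samples [5, 6]. More generally, commuting parametrizations have convex implicit biases [7]. One might suspect that the logarithm is the price of using gradient flow.

We show that it is not. Our tool is a gating that makes gradient flow optimize blocks of parameters one after another, leaving the finished blocks essentially fixed (Theorem 1). It yields an explicit model that needs $k+2$ samples in every dimension (Theorem 2). To our knowledge, this is the first parametrization of linear regression for which gradient flow, with no noise or regularizer, provably needs only $k+O(1)$ generic samples. Two lower bounds show that this is within one sample of what any method can do, and that the diagonal models cannot be tuned to match it (Proposition 3). If the reparametrization may depend on the task distribution, the excess falls to one sample. The result then extends to matrix factorization and wide tanh networks (Theorem 4).

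Our models are large and their learning rates are widely separated. They show what the optimistic estimate can predict, and we do not propose them as practical methods. All proofs are in the Appendix.

## 2 Optimistic equivalence and gated models

We recall the definitions of [1]. For a model $f_\theta$ with $\theta\in\mathbb R^M$ and function space $\mathcal F=\{f_\theta\}$, the model rank and the optimistic sample size are

$$R(\theta)=\dim\operatorname{span}\{\partial_{\theta_i}f_\theta\}_{i=1}^M,\qquad R(f)=\min_{\theta:\,f_\theta=f}R(\theta).$$

Two models are **optimistically equivalent** if they have the same $\mathcal F$ and the same $R(f)$ for every $f\in\mathcal F$.

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are the rows of a matrix $X$, and the labels are $y_m=f^*(x_m)$. We write $r=(y_m-f_\theta(x_m))_{m\le n}$ for the residual and $L=\frac12|r|^2$ for the loss.

Let $F$ be a smooth model whose parameters are divided into blocks $u_0,\dots,u_N$. Its **gated version** is obtained by substituting

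$$u_i=s_{i-1}s_i\,v_i\qquad(1\le i\le N).\tag{1}$$

Here $s_0=1$, while the scalars $s_1,\dots,s_N$, the vectors $v_i$ and the block $u_0$ are trained. A single hyperparameter $K$ sets both the learning rates and the initialization scale.

> **Graded training.** Put $\alpha=\exp(-K^{3/2})$. Initialize $s_i=\alpha\bar s_i$, $v_i=\alpha^2\bar v_i$ and $u_0=\hat u_0+O(\alpha)$. Run gradient flow on $L$ with the constant learning rate $K^{i}$ for $(s_i,v_i)$ and $K^{-1}$ for $u_0$.

Barred variables are independent standard Gaussians. They and $\hat u_0$ do not depend on $K$. The learning rates can be absorbed into a linear rescaling of the parameters, which changes no model rank.

We compare this flow with one sweep of exact block minimization. Define successively

$$L_i(u)=L(\hat u_0,\dots,\hat u_{i-1},u,0,\dots,0),\qquad \hat u_i=\arg\min L_i .$$

**Theorem 1 (gradient flow performs one sweep).** *Let $I\le N$. Suppose that for $1\le i\le I$ the function $L_i$ is a strictly convex quadratic and $\hat u_i\ne0$. Almost surely, for large $K$, graded training has times $0=t_0<\dots<t_I$ with $t_i-t_{i-1}=O(K^{3/2-i})$ such that, as $K\to\infty$:*

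1. *$u_i(t_i)\to\hat u_i$;*
2. *uniformly on $[t_{i-1},t_i]$, we have $u_l\to\hat u_l$ for $l<i$, the block $u_i$ is bounded, and $|v_l|\le|s_l|=\alpha^{1+o(1)}$ for $l>i$.*

Block $i$ can grow only after the gate $s_{i-1}$ has opened. It then needs time about $K^{3/2-i}$ to leave its small initialization. This is long enough for block $i-1$ to converge and too short for block $i-2$ to move. Once active, block $i$ converges before block $i-1$ can respond.

## 3 Near-optimism on sparse models

We identify a linear function $\beta\cdot x$ with $\beta\in\mathbb R^d$. The deep diagonal models of [1] take $\beta_j=a_j^2-b_j^2$, or take $\beta_j$ to be a product of two or more parameters. All of them have $R(\beta)=\|\beta\|_0$.

### 3.1 The cascade model

Fix $\kappa\le d$. List the subsets of $\{1,\dots,d\}$ of size at most $\kappa$ as $S_1=\emptyset,S_2,\dots,S_N$, in order of nondecreasing size. Let $E_i$ be the space of vectors supported on $S_i$. Consider the linear residual network

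$$b_0=w,\qquad b_i=(1+c_i)\,b_{i-1}+\gamma_i,\qquad \beta=b_N+a\odot z.\tag{2}$$

Its blocks are $u_0=(w,a,z)\in\mathbb R^{3d}$ and $u_i=(c_i,\gamma_i)\in\mathbb R\times E_i$. The **cascade model** is its gated version, initialized with $u_0=(\bar w,\alpha\bar a,\alpha^2\bar z)$. It is a polynomial model that depends only on $d$ and $\kappa$. It has $O(d^\kappa)$ parameters for fixed $\kappa$, and $6d+2$ parameters for $\kappa=1$.

**Theorem 2 ($k+2$ samples).**

1. *The cascade model expresses every $\beta\in\mathbb R^d$ and has $R(\beta)=\|\beta\|_0$. It is therefore optimistically equivalent to the deep diagonal models.*
2. *Let $\|\beta^*\|_0=k\le\kappa$ and $n\ge k+2$. For almost every $X$ and almost every draw of the barred variables, graded training converges for all sufficiently large $K$, and its limit satisfies*
$$X\beta_\infty=y,\qquad |\beta_\infty-\beta^*|\le\sqrt\alpha .$$

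By Theorem 1, stage $i$ solves least squares over $\mathbb Rb_{i-1}+E_i$. All earlier mistakes together occupy one direction of this space. Up to the stage of the true support, its dimension is therefore at most $k+1<n$, and a wrong support generically cannot interpolate. At the true support the best fit has $1+c_i=0$, which erases all those mistakes at once.

### 3.2 Limits of hyperparameter tuning

Call a model **coordinatewise** if $\beta_j=g_j(\theta_j)$, with $C^2$ functions $g_j$ and disjoint parameter vectors $\theta_j$. This includes the diagonal models of every depth.

**Proposition 3 (lower bounds).** *Let the inputs be independent standard Gaussians.*

1. *Let $1\le n\le k<d$. There are a distribution of $k$-sparse targets and an $\varepsilon>0$ for which no learning rule achieves $\|\hat\beta-\beta^*\|_\infty\le\varepsilon$ with probability at least $1-\varepsilon$.*
2. *Take $k$ disjoint groups of $q=\lfloor d/k\rfloor\ge2$ coordinates. Let $\beta^*$ have one coefficient $1$ at an independent uniform position in each group, and zeros elsewhere. Train any coordinatewise model by gradient flow, with an initialization and positive constant per-parameter learning rates that are independent of $(X,\beta^*)$. There is an absolute constant $c>0$ such that, if $n\le ck\log q$, then*
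$$\Pr\big(\|\beta(t)-\beta^*\|_\infty<\tfrac12\text{ for some }t\big)\le5q^{-c}.$$

Part 1 is a form of the classical threshold for $\ell_0$ decoding [8]. Part 2 adapts the known threshold for $\ell_1$ minimization [9] so that the diagonal models get the same tuning freedom as the cascade. Already for $k=1$, two optimistically equivalent models of size $O(d)$ need at most $3$ and at least $c\log d$ samples, respectively.

## 4 Near-optimism on matrix factorization models and DNNs

Low-rank matrices and narrow networks do not form finite unions of subspaces, so they cannot be listed as above. Gating still applies, through a less explicit construction. Fix $n\ge2$. We consider two settings, each with a model $f_\theta$ and a family of targets $h_\vartheta$.

* **(a)** The model is analytic in $(\theta,x)$, and $\mathcal F$ is a vector space of finite dimension at least two. The family $h_\vartheta$ is the model itself.
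* **(b)** The family $h_\vartheta$ is a fully-connected tanh network of any depth, with a linear scalar output and either all biases or none. The model $f_\theta$ is the same network with at least $n+d+1$ additional neurons in each hidden layer.

**Theorem 4 ($R+1$ samples).** *In setting (a) or (b), let $f^*=h_{\vartheta^*}$, where $\vartheta^*$ has any distribution such that almost surely $f^*\ne0$ and*
$$n\ge R(f^*)+1 .$$
*Let $X$ be independent of $\vartheta^*$ and have a density, and let $\varepsilon>0$. There are a gated model optimistically equivalent to $f_\theta$, a value of $K$ and a tolerance $\tau>0$ with the following property. With probability at least $1-\varepsilon$, graded training from $u_0=\alpha\bar u_0$ reaches loss $\tau$, and its output $f$ at the first such time satisfies*
$$\sup_{|x|\le1/\varepsilon}|f(x)-f^*(x)|\le\varepsilon .$$
*In (a), the new model is polynomial in its parameters if $f_\theta$ is. In (b), it is the same network, with weights that are polynomials in the new parameters.*

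Combining Theorem 4 with the optimistic estimates of [1] gives the following sample sizes.

| Model | Target | Samples sufficient in Theorem 4 |
|---|---|---|
| Deep diagonal | $k$-sparse | $k+1$ |
| $\langle AB,x\rangle$ with $D\times D$ factors | rank $k$ | $2kD-k^2+1$ |
| Wide two-layer tanh, no biases | width $k$ | $k(d+1)+1$ |
| Wide deep tanh | narrow network with $M_{\rm narr}$ parameters | $M_{\rm narr}+1$ |

By Proposition 3, the first row is exact for $k<d$. Hence the additional sample cannot be removed from Theorem 4.

In the construction, all gated blocks but the last perform line searches along fixed directions. Their step lengths stay frozen and record enough about the data to determine the target. The last block then moves toward a target decoded from this record.

## 5 Conclusions and discussion

### 5.1 What the optimistic estimate predicts

Our results answer three questions that arise from [1].

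*(1) Can gradient flow from a random initialization approach the estimate?* After reparametrization, it can do so up to an additive constant, in the settings of Theorems 2 and 4.

*(2) How small can the constant be?* In the sparse class it is exactly one in the sense of Theorem 4. It is at most two for a fixed, explicit model trained to convergence.

*(3) Do optimistically equivalent models perform similarly?* Not in general. Their sample sizes can differ by a factor of order $\log(d/k)$, even when both are tuned.

### 5.2 Relation to known mechanisms

Our proofs use two familiar features of gradient flow: conservation laws from rescaling symmetries [10], and stagewise learning from small initialization [11]. In diagonal networks, the coordinates activated earlier are refitted at every stage. Gating and graded rates prevent this refitting. Minimizing over the previous approximant together with new elements is known in greedy approximation as free relaxation [12].

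The strategy of recording data in the parameters and then decoding it comes from Abbe and Sandon [13] and Abbe et al. [14], the closest precedents for Theorem 4. They show that gradient descent on a designed model can emulate arbitrary learning algorithms. Their constructions use discrete steps of constant size and are not required to preserve a given function space or model rank. Here time is continuous, the loss never increases, and both $\mathcal F$ and $R$ are preserved.

### 5.3 Limitations

We do not bound the required $K$, and we do not treat label noise. The model in Theorem 4 depends on the task distribution and on $\varepsilon$, and we do not bound its degree. Our results leave open the hypothesis of [1] for the standard parametrizations of matrix factorization and DNNs. It is also open whether a fixed model of size polynomial in $d$ can achieve $k+O(1)$ for all $k$.

## Appendix A. Dynamics of gated models

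We prove Theorem 1. In Appendices A and B, $K$ is large. The constants $c,C>0$ may depend on the model, the data and the barred variables, but not on $K$. Put $q_i=-\nabla_{u_i}L$, and omit terms with index $N+1$.

**Step 1: Find a conservation law.** The flow reads

$$\dot v_i=K^is_{i-1}s_iq_i,\qquad \dot s_i=K^i\big(s_{i-1}\langle q_i,v_i\rangle+s_{i+1}\langle q_{i+1},v_{i+1}\rangle\big).$$

Hence $s_i\dot s_i=\langle v_i,\dot v_i\rangle+K^{-1}\langle v_{i+1},\dot v_{i+1}\rangle$, and

$$s_i^2=\mu_i^2+|v_i|^2+K^{-1}|v_{i+1}|^2\tag{A1}$$

with a constant $\mu_i=(1+o(1))\alpha|\bar s_i|>0$. In particular, $s_i$ never vanishes. Negating $(s_i,v_i,v_{i+1})$ is a symmetry of the flow, so we may assume that all $s_i>0$. Since $|v_i|\le s_i$,

$$|v_i|^2\le |u_i|/s_{i-1}\le s_i^2.\tag{A2}$$

The loss satisfies

$$-\dot L\ge K^{-i}|\dot v_i|^2=K^is_{i-1}^2s_i^2|q_i|^2.\tag{A3}$$

**Step 2: Set up the induction.** Suppose that at time $t_{i-1}$ we have $|u_l-\hat u_l|\le\epsilon$ for $l<i$, where $\epsilon\to0$, and $s_l=\alpha^{1+o(1)}$ for $l\ge i$. This holds for $i=1$. Enlarge $\epsilon$ so that $\epsilon\ge K^{-1/4}$, and put $\delta=\epsilon^{1/3}$. Then $\delta^{-4}\le K^{1/3}$.

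Fix $0<\rho<\min_{1\le l\le I}|\hat u_l|$. Fix $\Lambda$ such that $L_i(u)>L_i(0)+1$ whenever $|u|\ge\Lambda$. We follow the flow while

$$t-t_{i-1}\le K^{7/4-i},\qquad |u_l-\hat u_l|\le\rho\ \ (l<i),\qquad |u_i|\le\Lambda,\qquad s_l\le\sqrt\alpha\ \ (l>i).\tag{A4}$$

By (A1) and (A2),

$$\frac{|u_l|}{s_{l-1}}\le s_l^2\le\mu_l^2+\frac{|u_l|}{s_{l-1}}+\frac{|u_{l+1}|}{Ks_l}.$$

Starting from $s_0=1$, this gives $c\le s_l\le C$ for $l<i$. Since $|v_{i+1}|\le\sqrt\alpha$, (A1) and (A2) also give $s_i\le C$. Thus all parameters are bounded, $|u_l|\le C\alpha$ for $l>i$, and $|q_l|\le C|r|\le C$. Using $|v_{l+1}|\le\sqrt K s_l$, we obtain for $l\ge1$

$$|\dot u_0|\le CK^{-1}|r|,\qquad|\dot u_l|\le CK^l|r|,\qquad \Big|\frac{d}{dt}\log s_l\Big|\le CK^l\big(s_{l-1}+\sqrt K s_{l+1}\big)|r|.\tag{A5}$$

Consequently $u_0$, and every $u_l$ with $l\le i-2$, stays within $C\epsilon$ of its reference value. For $i\ge2$, the strictly convex quadratic $L_{i-1}$ has minimum $L_i(0)$. Monotonicity and local Lipschitz continuity of the loss therefore give

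$$L_i(0)+c|u_{i-1}-\hat u_{i-1}|^2-C(\epsilon+|u_i|)\ \le\ L\ \le\ L_i(0)+C\epsilon.\tag{A6}$$

This also holds for $i=1$, because $|u_0-\hat u_0|\le C\epsilon$.

**Step 3: Block $i$ leaves its initialization.** While $|v_i|\le\delta$, we have $s_i\le2\delta$ and $|u_i|\le C\delta^2$. Then (A6) gives $|u_{i-1}-\hat u_{i-1}|\le C\delta$. Hence $q_i=\hat q+O(\delta)$, where $\hat q=-\nabla L_i(0)$ is nonzero because $\hat u_i\neq0$.

The projection $\varphi=\langle\hat q,v_i\rangle/|\hat q|$ satisfies

$$\dot\varphi\ge cK^is_i\ge cK^i\sqrt{\mu_i^2+\varphi^2}.$$

Since $|\varphi|\le\delta$, the norm $|v_i|$ reaches $\delta$ within time $CK^{-i}\log(1/\mu_i)=O(K^{3/2-i})$. Up to that moment, $\int s_i\,dt\le CK^{-i}$.

On this interval, (A3) gives $-\dot L\ge s_{i-1}s_i|q_i||\dot v_i|\ge c|v_i||\dot v_i|$. The loss thus falls by at least $c\delta^2$. As $\epsilon=\delta^3$, from then on

$$L\le L_i(0)-c\delta^2.\tag{A7}$$

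**Step 4: Block $i$ converges.** Consider the next $\delta^{-4}K^{-i}$ units of time. By (A5), $u_{i-1}$ moves by at most $CK^{-2/3}$, so it remains within $C\delta$ of $\hat u_{i-1}$. Hence $L_i(u_i)\le L+C\delta<L_i(0)+1$, and $|u_i|<\Lambda$.

By (A6) and (A7), $|u_i|\ge c\delta^2$. Then (A2) and (A3) give $-\dot L\ge cK^i\delta^2|q_i|^2$. If $|q_i|>\sqrt\delta$ throughout the interval, the loss would fall by $c/\delta\to\infty$, which is impossible. Let $t_i$ be a time in the interval with $|q_i|\le\sqrt\delta$. Then $|\nabla L_i(u_i(t_i))|\le C\sqrt\delta$, so $u_i(t_i)\to\hat u_i$.

**Step 5: Later blocks remain small.** Over Steps 3 and 4, $\int s_i\,dt\le C\delta^{-4}K^{-i}$. By (A5), $\log s_{i+1}$ changes by at most $CK^{4/3}=o(\log(1/\alpha))$. For $l\ge i+2$, the change in $\log s_l$ is at most $K^{C}\sqrt\alpha=o(1)$.

Every inequality in (A4) therefore stays strict until the end of Step 4, which justifies using them throughout. The induction hypothesis holds at $t_i$. ∎

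## Appendix B. The cascade model

We prove Theorem 2.

**Step 1: Compute $R(\beta)$.** With $\Pi_i=\prod_{l>i}(1+c_l)$,

$$\beta_j=\Pi_0w_j+\sum_i\Pi_i\gamma_{ij}+a_jz_j .$$

If $\beta_j\ne0$, one of these terms is nonzero. The derivative of $\beta$ in the corresponding parameter ($w_j$, an entry of $v_i$, or $z_j$) is then a nonzero multiple of the $j$th unit vector. So every representation of $\beta$ has rank at least $\|\beta\|_0$.

For equality, take $w=0$, $s_1=1$, $v_1=-1$, and $s_l=0$, $v_l=0$ for $l\ge2$. At this point $b_N$ and its differential vanish. Choose $a\odot z=\beta$ with $a_j=z_j=0$ off the support. The rank is then $\|\beta\|_0$.

**Step 2: The flow converges to an interpolant.** Each $a_j^2-z_j^2$ is conserved and is at least $c\alpha^2$. Since $r$ lies in the column space of $X$,

$$-\dot L\ge K^{-1}|a\odot X^{\mathsf T}r|^2\ge cK^{-1}\alpha^2|r|^2 .$$

Also $-\dot L\ge K^{-N}|\dot\theta|^2$, where $\theta$ collects all parameters. Taking the geometric mean of the two bounds gives

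$$|\dot\theta|\le-CK^{(N+1)/2}\alpha^{-1}\frac{d}{dt}|r|.\tag{B1}$$

So the trajectory has finite length, exists for all time, and converges with $r\to0$. This proves the theorem for $n\ge d$, since $X$ is then almost surely injective. From now on assume $k+2\le n<d$.

**Step 3: Verify the hypothesis of Theorem 1.** Here $\hat u_0=(\bar w,0,0)$. Let $S_I$ be the support of $\beta^*$, and put $Y_i=XE_i$. Let $\hat b_i$ be the values of $b_i$ along the sweep, and put $p_i=X\hat b_i$. Then $p_0=X\bar w$, and $p_i$ is the orthogonal projection of $y$ onto $\mathbb Rp_{i-1}+Y_i$. The hypothesis of Theorem 1 reads

$$p_{i-1}\notin Y_i\quad\text{and}\quad p_i\ne p_{i-1}\qquad(1\le i\le I).\tag{B2}$$

It implies $\hat b_I=\beta^*$, because $X$ is then injective on $\mathbb R\hat b_{I-1}+E_I$, which contains $\beta^*$. If $\beta^*=0$, then $I=1$ and (B2) holds almost surely. Assume $\beta^*\ne0$.

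*Conditions on $X$.* Almost every $X$ has rank $n$ and is injective on any given subspace of dimension at most $n$. Moreover, for given subspaces with $\dim U\le\dim V\le n$, almost every $X$ satisfies

$$XU\cap(XV)^\perp=\{0\}.\tag{B3}$$

Indeed, it suffices that the form $\langle X\cdot,X\cdot\rangle$ on $U\times V$ has rank $\dim U$. This is a Zariski-open condition. It holds for any $X$ that is injective on $V$ and maps $U$ injectively into $XV$, and such an $X$ exists. Fix $X$ with these properties for the finitely many subspaces used below.

*Linearization.* The $p_i$ are successive rational functions of $p_0$, so (B2) defines a Zariski-open set of $p_0$. Since $p_0$ has a density, it suffices to find one point of this set. We try $p_0=y+\eta e$ with $\eta$ small.

For $i<I$ we have $\beta^*\notin E_i$. Put $V_i=\mathbb R\beta^*+E_i$ and $W_i=(XV_i)^\perp$, and let $P_i$ be the orthogonal projection onto $W_i$. Then $y\notin Y_i$. Also $W_i\ne\{0\}$, because $\dim V_i\le k+1<n$. The vector $p_i-y$ is the projection of $p_{i-1}-y$ onto $(\mathbb Rp_{i-1}+Y_i)^\perp$. Hence

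$$p_i=y+\eta\,P_i\cdots P_1e+O(\eta^2)\qquad(i<I).$$

By (B3), $W_i\cap W_{i-1}^\perp=\{0\}$, so $P_iW_{i-1}=W_i$. Thus $P_i\cdots P_1$ has range $W_i$.

*Checking (B2).* We take $e$ outside finitely many proper subspaces, and then $\eta$ small and nonzero. For $i<I$, this gives $p_{i-1}\notin Y_i$ and $p_i\ne y$. It also gives $p_1\ne p_0$, since $P_1$ is not the identity. For $2\le i<I$ there are two cases.

* Suppose $y\in Y_{i-1}+Y_i$. If $p_i=p_{i-1}$, then $y-p_i$ is orthogonal to $Y_{i-1}+Y_i$. This gives $|y-p_i|^2=\langle y-p_i,y\rangle=0$, a contradiction.
* Suppose $y\notin Y_{i-1}+Y_i$. Since $S_i\not\subset S_{i-1}$, we have $Y_i\not\subset Y_{i-1}$, and therefore $Y_i\not\subset\mathbb Ry+Y_{i-1}$. Thus $W_{i-1}\not\subset W_i$, and $p_i$ differs from $p_{i-1}$ at first order in $\eta$.

Finally, $\dim E_I=k\le\dim V_{I-1}$, so (B3) gives $Y_I\cap W_{I-1}=\{0\}$. As $y\in Y_I$, we obtain $p_{I-1}\notin Y_I$, and then $p_I=y\ne p_{I-1}$. This proves (B2).

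**Step 4: Control the flow after the true support.** Apply Theorem 1. At time $t_I=O(\sqrt K)$ we have $u_l=\hat u_l+o(1)$ for $l\le I$, and $|r|=o(1)$. Also $|z_j|\le|a_j|=\alpha^{1+o(1)}$, because $|\frac d{dt}\log|a_j||\le CK^{-1}|r|$.

Fix a small $\rho>0$, and follow the flow while

$$|r|\ge\alpha^{1.7},\qquad|u_l-\hat u_l|\le\rho\ \ (l\le I),\qquad s_l\le\alpha^{0.9}\ \ (l>I),\qquad\|a\|_\infty\le\alpha^{0.9}.$$

As in Step 2 of Appendix A, $c\le s_l\le C$ for $l\le I$, and (A5) holds. Moreover $\beta=b_I+O(\alpha^{1.8})$.

Let $B$ be the linear map $(\lambda,\gamma)\mapsto\lambda b_{I-1}+\gamma$ on $\mathbb R\times E_I$. Its range contains $b_I-\beta^*$. By (B2), the least singular value of $XB$ is bounded below when $\rho$ is small. Since $q_I=\Pi_I(XB)^{\mathsf T}r$ and $\Pi_I=1+o(1)$, we get

$$|q_I|\ge c|r|-C\alpha^{1.8},\qquad|\beta-\beta^*|\le C\big(|r|+\alpha^{1.8}\big).\tag{B4}$$

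By (A3), $\frac d{dt}|r|\le-cK^I|r|$, so $\int|r|\,dt=o(K^{-I})$. By (A5), the blocks $l\le I$ move by $o(1)$. The quantities $\log s_l$ for $l>I$ and $\log|a_j|$ change by $o(K)$. Only the first of the four conditions can therefore fail.

So there is a time $t'\ge t_I$ at which $|r|\le\alpha^{1.7}$, the parameters are bounded, and $|\beta-\beta^*|\le C\alpha^{1.7}$. By (B1), the rest of the trajectory has length at most $CK^{(N+1)/2}\alpha^{0.7}$. Hence $|\beta_\infty-\beta^*|\le\sqrt\alpha$ for large $K$. ∎

## Appendix C. Lower bounds

We prove Proposition 3.

**Part 1.** Choose one of two distinct supports $S,S'$ of size $k$ by a fair coin, and put independent standard Gaussian coefficients on it. Since $n\le k$, for almost every $X$ the labels have an everywhere positive density under both choices. So every test between the two choices errs with probability at least some $p_0>0$.

Fix $j\in S\setminus S'$. A learning rule as in the statement gives the test "$|\hat\beta_j|>\varepsilon$", which errs with probability $O(\varepsilon)$. This is impossible for small $\varepsilon$. ∎

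**Part 2, Step 1: Reduce success to linear inequalities.** Condition on the initialization and the learning rates. Let $D_j$ be the diagonal matrix of rates for $\theta_j$. Put $\lambda(t)=\int_0^tr$ and $\xi=X^{\mathsf T}\lambda$. Then $\dot\theta_j=\dot\xi_jD_j\nabla g_j(\theta_j)$.

Thus $\theta_j(t)$ is the point at time $\xi_j(t)$ on the integral curve of $D_j\nabla g_j$ through $\theta_j(0)$, as in [7]. Hence $\beta_j=\psi_j(\xi_j)$, where $\psi_j$ is a continuous nondecreasing function on an open interval and does not depend on the data. Put $\tau_j=\sup\{\xi:\psi_j(\xi)<\frac12\}\in[-\infty,\infty]$.

In each group, call $\lceil\sqrt q\,\rceil$ indices with the smallest $\tau_j$ *low*. Call a group *good* if its true index $j^*$ is not low. By Markov's inequality, there are $k'\ge k/2$ good groups, except with probability at most $4q^{-1/2}$.

If $\|\beta(t)-\beta^*\|_\infty<\frac12$, then every low $j$ in a good group satisfies $\xi_j<\tau_j\le\tau_{j^*}\le\xi_{j^*}$. Let $T$ consist of the sums $\sum_{\rm good}(e_j-e_{j^*})$ of coordinate vectors, with one low $j$ chosen in each good group. Success then implies

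$$Z:=\min_{|\lambda|=1}\max_{v\in T}\lambda^{\mathsf T}Xv<0 .$$

**Step 2: Bound the probability.** Condition also on $\beta^*$. Gordon's inequality [15] states that, for a finite set $T$ on the sphere of radius $\varrho$ and a standard Gaussian vector $\gamma$,

$$\mathbb EZ\ge\mathbb E\max_{v\in T}\langle\gamma,v\rangle-\varrho\sqrt n .$$

Here $\varrho=\sqrt{2k'}$, and the first term is at least $c_1k'\sqrt{\log q}$. For $n\le ck\log q$ with $c$ small, it follows that $\mathbb EZ\ge c_2\varrho\sqrt{k\log q}$. The constants $c_1,c_2>0$ are absolute. Since $Z$ is $\varrho$-Lipschitz in $X$, Gaussian concentration gives $\Pr(Z<0)\le q^{-c_2^2k/2}$. Adding $4q^{-1/2}$ and decreasing $c$ completes the proof. ∎

## Appendix D. General analytic models and tanh networks

We prove Theorem 4. The following lemma is a model-rank version of the finite witness principle [16, 17].

**Lemma.** *Let $f_\theta(x)$ and $f^*(x)$ be analytic. For almost every $X$, every $\theta$ that interpolates the $n$ samples and has $R(\theta)<n$ satisfies $f_\theta=f^*$.*

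*Proof.* Suppose that $\Delta_\theta=f_\theta-f^*$ vanishes at all $x_m$ but not identically. By analyticity, for each $m$ some $x$-derivative $\partial^{\nu_m}\Delta_\theta$, possibly of order zero, vanishes at $x_m$ and has nonzero $x$-gradient there.

For fixed multi-indices $(\nu_m)$, the pairs $(\theta,X)$ with these two properties form a manifold. Its projection to $X$ is a submersion at $(\theta,X)$ only if the matrix $[\partial^{\nu_m}\partial_{\theta_i}f_\theta(x_m)]_{m,i}$ has rank $n$. This rank is at most $R(\theta)<n$, so $X$ is a critical value. Sard's theorem, applied to the countably many choices of $(\nu_m)$, finishes the proof. ∎

Call $(\vartheta^*,X)$ a *task*. By the lemma, almost surely $f^*$ is the only interpolating function with optimistic sample size below $n$. The exceptional sets here and below are $\sigma$-compact, so Fubini's theorem applies to them.

**Step 1: Choose probe features.** Given features $\phi=(\phi_1,\dots,\phi_P)$, put $\Phi=[\phi_j(x_m)]_{m,j}$, $G=\Phi^{\mathsf T}\Phi$ and $g_0=\Phi^{\mathsf T}y$. We choose $\phi$ so that, on a set of tasks of probability one,

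$$\operatorname{rank}G\ge2,\qquad g_0\ne0,\qquad\text{the line }\mathbb R\,(G,g_0)\text{ determines }f^*.\tag{D1}$$

Note that $y\ne0$ almost surely. For the last property, it suffices that the line determine the set of interpolating functions.

In setting (a), take a basis of $\mathcal F$. Almost surely $\operatorname{rank}\Phi=\min(n,P)\ge2$. Since $y$ lies in the column space of $\Phi$, we have $g_0\ne0$. The interpolants are the functions $b\cdot\phi$ with $Gb=g_0$. So (D1) holds.

In setting (b), let $\sigma$ be the composition of one tanh for each hidden layer. Let $\tilde x=(x,1)$ if there are biases, and $\tilde x=x$ otherwise. Take $P=n+d+1$ and $\phi_j(x)=\sigma(\omega_j\cdot\tilde x)$. Each feature uses one additional neuron per hidden layer.

For finitely many nonzero vectors $\tilde x$ that are distinct up to sign, the functions $\omega\mapsto\sigma(\omega\cdot\tilde x)$ are linearly independent. To see this, restrict to a line on which the slopes $a_m$ are nonzero and have distinct absolute values. Since $\sigma$ is not a polynomial, a linear relation gives $\sum_m\lambda_ma_m^\nu=0$ for infinitely many $\nu$, and hence $\lambda=0$. In particular, $\operatorname{rank}\Phi=n$ for almost every $(\omega_j)$, and $g_0\neq0$.

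Now apply the lemma to the model

$$\omega\mapsto\sigma(\omega\cdot\tilde x)-\sum_m\lambda_m\sigma(\omega\cdot\tilde x_m).$$

It has the $d+n<P$ parameters $(x,\lambda)$, and we use the target $0$ and the inputs $\omega_1,\dots,\omega_P$. For almost every $(\omega_j)$, we find that $\phi(x)\in\operatorname{range}G$ exactly when $\tilde x\in\{0,\pm\tilde x_1,\dots,\pm\tilde x_n\}$.

With biases, these points are the inputs themselves. Without biases, they are the inputs, their negatives and the origin, and every network function is odd. In both cases, interpolating the data means agreeing with $b\cdot\phi$ at these points, where $b$ is any solution of $Gb=g_0$. By Fubini's theorem, one choice of $(\omega_j)$ gives (D1) for almost every task.

**Step 2: Record the data by line searches.** Let $N=P^2+P+1$, and choose directions $e_1,\dots,e_{N-1}\in\mathbb R^P$. Exact line searches from $b_0=0$ give

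$$\hat u_i=\frac{e_i\cdot g_{i-1}}{e_i^{\mathsf T}Ge_i},\qquad b_i=b_{i-1}+\hat u_ie_i,\qquad g_i=g_0-Gb_i .$$

Suppose $g_{i-1}\ne0$. For almost every $e_i$, we have $e_i\cdot g_{i-1}\ne0$ and $Ge_i\notin\mathbb Rg_{i-1}$, since $\operatorname{rank}G\ge2$. The search is then strictly convex, $\hat u_i\ne0$ and $g_i\ne0$.

The record $\hat u=(\hat u_1,\dots,\hat u_{N-1})$ determines the linear equations

$$e_i\cdot(g'-G'b_i)=0\qquad(i<N)$$

in an unknown symmetric matrix $G'$ and vector $g'$. The pair $(G,g_0)$ solves them. Suppose that $(G',g')$ solves the first $i-1$ equations and is not a multiple of $(G,g_0)$. With $g''=g'-G'b_{i-1}$, the $i$th equation reads

$$(e_i\cdot g'')\,e_i^{\mathsf T}Ge_i=(e_i\cdot g_{i-1})\,e_i^{\mathsf T}G'e_i .$$

This is not an identity in $e_i$. Otherwise, restrict it to the hyperplane $g_{i-1}^\perp$, on which the semidefinite form $G$ does not vanish identically. We would get $g''=\lambda g_{i-1}$ for some $\lambda$, then $G'=\lambda G$, and then $g'=\lambda g_0$.

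So for almost every $e_i$ the solution space loses a dimension, until it equals $\mathbb R(G,g_0)$. By Fubini's theorem we can fix directions that work for almost every task. By (D1), the record then determines $f^*$ on a set of tasks of probability one.

**Step 3: Approximate the decoder.** Inside this set, choose a compact set $\mathcal C$ of probability at least $1-\varepsilon/2$. The record is continuous on $\mathcal C$. For $u\in\hat u(\mathcal C)$, let $D(u)$ be the lexicographically smallest $\vartheta^*$ among the tasks in $\mathcal C$ with record $u$. Then $D$ is bounded and Borel, and $h_{D(\hat u)}=f^*$ on $\mathcal C$.

Polynomials are dense in $L^1$ of a finite, compactly supported measure. So there are polynomial maps $p_j$ with $p_j(\hat u)\to D(\hat u)$ for almost every task in $\mathcal C$.

**Step 4: Build an equivalent model.** Let $p$ be one of the $p_j$. Write $u=(u_1,\dots,u_{N-1})$ and $b(u)=\sum_{i<N}u_ie_i$. We define a model $F$ with scalar blocks $u_1,\dots,u_N$ that, at $u_0=0$, equals

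$$(1-u_N)\,b(u)\cdot\phi+u_N\,h_{p(u)}.\tag{D2}$$

We then gate it as in (1).

In setting (b), the wide network computes (D2) with weights $\iota(u,u_N)$ that are polynomial in $(u,u_N)$. Set $F=f_{\iota(u,u_N)+u_0}$. Because of the term $u_0$, the map from the gated parameters to $\theta$ is a surjective submersion. It therefore preserves $\mathcal F$ and all model ranks.

In setting (a), let $u_0=(z,\zeta)$ and

$$F=(1-u_N)\,(b(u)+z)\cdot\phi+u_N\,f_{p(u)+\zeta}.$$

Its function space is $\mathcal F$. Consider any gated representation of a function $f$. If $u_N\ne1$, the $z$-derivatives span $\mathcal F$. If $u_N=1$, the $\zeta$-derivatives span the tangent space of the original model at a representation of $f$. In both cases the rank is at least $R(f)$.

For equality, take $u_N=1$. Choose $\zeta$ so that $p(u)+\zeta$ is a representation of $f$ of minimal rank, and choose $z$ so that $(b(u)+z)\cdot\phi=f$. The derivatives in $z$ and $u_N$ vanish. All other derivatives lie in the tangent space at that representation.

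**Step 5: Choose $\tau$, $p$ and $K$.** Fix a task in $\mathcal C$ with $p_j(\hat u)\to D(\hat u)$. Let $r_0$ be the residual of $b(\hat u)\cdot\phi$, which is nonzero because $g_{N-1}\ne0$. Let $r_1$ be the residual of $h_{p_j(\hat u)}$, which tends to zero as $j\to\infty$. Take $\tau$ small and then $j$ large, so that

$$\tfrac12|r_1|^2<\tau<\tfrac12|r_0|^2 .$$

The last stage has $L_N(u_N)=\frac12|(1-u_N)r_0+u_Nr_1|^2$. This is strictly convex and has a nonzero minimizer. By Step 2, Theorem 1 applies with $I=N$ and $\hat u_0=0$.

For large $K$, the loss first reaches $\tau$ during $[t_{N-1},t_N]$. At that time the output equals (D2) at $u=\hat u$, up to an $o(1)$ error that is uniform on bounded sets of inputs. Moreover,

$$|1-u_N|\le\frac{\sqrt{2\tau}+|r_1|}{|r_0|-|r_1|}+o(1).$$

Thus the error on the ball $|x|\le1/\varepsilon$ tends to zero almost surely on $\mathcal C$ as $K\to\infty$, then $j\to\infty$, then $\tau\to0$. Applying Fatou's lemma to the three limits gives fixed $\tau$, $j$ and $K$ for which failure on $\mathcal C$ has probability at most $\varepsilon/2$. ∎
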